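\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\d{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\bar{\delta}}
\newcommand{\om}{\overline{m}}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Bounds on Profitable Deviations in a Time-Inconsistent Dividend Problem with a Running Minimum Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
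\maketitle

\begin{abstract}
This paper determines how much can be gained by a deviation of length $h$ in the dividend problem of Dai, Guan, Liang and Luo, which has Brownian wealth, pseudo-exponential discounting and a reward depending on the running minimum $m$. They show that each perturbation of their stationary equilibrium gains at most $o(h)$. We prove that the best perturbation gains $(K(m)+o(1))h^{5/2}$ at the dividend barrier, with an explicit $K(m)$, and no more elsewhere. Neither the exponent nor the constant $K(0)>0$ can be improved by any barrier law that is Lipschitz in time and a contraction in the cumulative dividend. In particular, no such law is a strong equilibrium. For general order-preserving laws whose purchasing region has no thin parts, we show that some deviation is profitable for every $h>0$. Finally, an example shows that the running minimum can reverse the direction of the best deviation, and that the gain is exponentially small at the level where this happens.
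\end{abstract}

\section{Introduction}
Singular control describes interventions, such as dividend payments, whose rate is not bounded in advance. For Brownian wealth and exponential discounting, it is optimal to pay out everything above a constant barrier; see \citet{JS1995} and \citet{AT1997}. \citet{FR2025} let the reward depend on the running minimum of wealth, and the barrier then becomes a function of the worst past performance.

Non-exponential discounting makes such problems time-inconsistent. Following \citet{Strotz1955} and \citet{EL2006}, one looks for a policy against which a deviation of length $h$ gains at most $o(h)$. \citet{LLY2024} formulate this for singular control, and \citet{BLR2025} use a first-order criterion on small space intervals. It is common to require that a perturbation pay only $O(h)$ after its initial jump; see, e.g., \citet{CGLL2026} and \citet{JLL2026}. This rules out the most natural deviation, reflection at a nearby barrier, which pays an amount of order $\sqrt h$. \citet{DGLL2026}, hereafter DGLL, remove the $O(h)$-condition in a framework whose state consists of wealth, its running minimum, the cumulative control and time. They construct a dividend barrier that is an equilibrium against all perturbations. \citet{ChGLL2026} obtain the same first-order conclusion under regime switching.

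However, a bound of $o(h)$ does not say whether deviating is profitable. \citet{HZ2021} call an equilibrium \emph{strong} if no perturbation is profitable once $h$ is small. Strong equilibria exist under suitable conditions for controlled Markov chains and for stopping problems; see also \citet{BZZ2021} and \citet{BWZ2023}. By contrast, \citet{HJ2021} show that several known equilibria for regularly controlled diffusions are not strong. We are not aware of any result beyond first order for singular control. This leaves two questions. How far can the bound of DGLL be improved? And can another law, using the additional state variables of their framework, do better?

We make four contributions. First, for the equilibrium of DGLL, the largest gain is $(K(m)+o(1))h^{5/2}$ at the barrier, and this is a uniform upper bound (Theorem \ref{th:exact}). It is attained by moving the barrier at an explicit constant speed. Second, every barrier law that is Lipschitz in time and a contraction in the cumulative dividend concedes at least $(K(0)-o(1))h^{5/2}$ in the worst state (Theorem \ref{th:lower}). This class contains the laws shown to be admissible in Proposition 2(b) of DGLL, and none of its members is a strong equilibrium. If the reward saturates at a small level of the running minimum, the stationary equilibrium is asymptotically minimax in the class (Proposition \ref{prop:ode}). Third, for order-preserving laws whose purchasing region has no thin parts, the worst-case gain is positive for every $h$ (Theorem \ref{th:general}). Here no barrier structure is needed, but we obtain no rate. Fourth, for suitable parameters the running minimum reverses the direction of the best deviation (Proposition \ref{prop:reverse}). Our lower bounds for general laws are proved at states with $m=0$, and this example shows that the order $h^{5/2}$ need not persist at every $m$.

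Testing an equilibrium by a higher-order expansion is the idea of \citet{HZ2021}. Here the gain arises in a layer of width $h$ inside the diffusive scale $\sqrt h$, and we bound it with a test function on both scales. For a general barrier there is no formula to expand. We split the dividend into units, each paid at a stopping time, as in \citet{KS1984} and \citet{BK1997}. We then prove a Hopf-type estimate, with the sharp constant, where the barrier is nearly lowest.

Section \ref{sec:model} sets up the model. Section \ref{sec:gain} proves the upper and lower bounds, and Section \ref{sec:example} contains the minimax statement and the example. Section \ref{sec:concl} concludes, and two proofs are deferred to Section \ref{sec:aux}.

\section{Model Setting}\label{sec:model}
We use the dividend model of Section 4.1 of DGLL. Let $B$ be a standard Brownian motion with its augmented filtration, and let $\mu,\sigma>0$. A state is $\s=(x,m,y,t)$ with $0\le m\le x$ and $y,t\ge0$. A control is an adapted, nondecreasing, c\`adl\`ag process $D$ with $D_{t-}=y$ and $\Delta D_s\le X_{s-}$, where
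\[
Z_s=x+y+\mu(s-t)+\sigma(B_s-B_t),\quad X_s=Z_s-D_s,\quad M_s=m\wedge\inf_{t\le r\le s}X_r .
\]
Nothing is paid after the bankruptcy time $\tau=\inf\{s\ge t:X_s\le0\}$. The payoff is
\[
J(\s;D)=\E\int_{[t,\tau]}\beta(s-t)\,c(M_s)\diamond\d D_s,\qquad c(m)=e^{-q(m\wedge\om)},
\]
where $q\ge0$ and $\om\in(0,\infty]$. In the integral $\diamond$ of \citet{FR2025}, a jump contributes $\int_0^{\Delta D_s}g(X_{s-}-u,M_{s-}\wedge(X_{s-}-u),s)\,\d u$ for an integrand $g(x,m,s)$. The discount function is
\[
\beta(\kappa)=\rho_1e^{-\delta_1\kappa}+\rho_2e^{-\delta_2\kappa},\qquad 0<\delta_1<\delta_2,\quad \rho_i>0,\quad \rho_1+\rho_2=1 .
\]
We write $\gamma=\delta_2-\delta_1$, $\bd=\rho_1\delta_1+\rho_2\delta_2$ and $\A=\frac{\sigma^2}{2}\partial_{xx}+\mu\partial_x$. The letters $C$ and $k$ denote positive constants that may change from line to line.

\begin{definition}\label{def:law}
A \emph{law} $\Xi=(W,P)$ consists of a relatively open waiting region $W$, its complement $P$ (the purchasing region), and a control $\hat D$ for each initial state. Under $\hat D$, the state stays in $\overline W$ before bankruptcy, and $\d\hat D$ is carried by the times at which the state, after payment, lies in $P$. The control depends measurably on the initial state and the subsequent Brownian increments. Restarting it at a stopping time, just before or just after the payment at that time, reproduces it.
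\end{definition}

Given a law, let $v_i(\s)$ be the payoff of $\hat D$ under the discount function $e^{-\delta_i\kappa}$. Put
\[
f(\s,\kappa)=\rho_1e^{-\delta_1\kappa}v_1(\s)+\rho_2e^{-\delta_2\kappa}v_2(\s),\qquad V(\s)=f(\s,0)=J(\s;\hat D).
\]

\begin{definition}\label{def:gain}
For a control $L$, let $D^h$ follow $L$ on $[t,t+h)$ and the law afterwards. The \emph{deviation gain} is
\begin{align}\label{eq:G}
G_h(\s;L)&=J(\s;D^h)-V(\s)\\
&=\E\Big[\int_{[t,t+h)}\beta(s-t)c(M_s)\diamond\d L_s+f(\s_{(t+h)-},h)\Big]-V(\s),\notag
\end{align}
where $\s_{(t+h)-}$ is the state reached under $L$, and $f=0$ after bankruptcy. We set $G_h(\s)=\sup_LG_h(\s;L)\ge0$.
\end{definition}

The conclusion of Proposition 3 of DGLL reads $\limsup_{h\downarrow0}G_h(\s;L)/h\le0$ for all $\s$ and $L$. A \emph{strong equilibrium} requires that, for all $\s$ and $L$, we have $G_h(\s;L)\le0$ for all sufficiently small $h$.

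Let $\phi_i$ solve $\A\phi_i=\delta_i\phi_i$ with $\phi_i(0)=0$ and $\phi_i'(0)=1$. Then $\phi_i'$ is a positive combination of two exponentials. Hence it is strictly convex, and $\alpha_i=\phi_i''/\phi_i'$ satisfies $\alpha_i'>0$ and has a unique zero $b_i^*>0$. The equation
\[
\alpha_i'=2\sigma^{-2}(\delta_i-\mu\alpha_i)-\alpha_i^2,\qquad \alpha_i(0)=-2\mu/\sigma^2,
\]
gives $\alpha_1<\alpha_2$ on $(0,\infty)$. Thus $\rho_1\alpha_1+\rho_2\alpha_2$ has a unique zero $b_0\in(b_2^*,b_1^*)$. Define
\begin{equation}\label{eq:K0}
a_*=-\alpha_1(b_0)>0,\qquad K_0=\sqrt{\frac2\pi}\;\frac{\sigma^3(\gamma\rho_1a_*)^2}{20\,\bd}.
\end{equation}

If $m=0$, then $M=0$ and $c(M)=1$ until bankruptcy. Integration by parts gives
\begin{equation}\label{eq:parts}
v_i(\s)=x+\E\int_t^\tau e^{-\delta_i(s-t)}(\mu-\delta_iX_s)\,\d s\qquad(m=0).
\end{equation}
The optimal value of the classical problem with rate $\delta_i$ is $\int_0^x\chi_i$, where $\chi_i(x)=\phi_i'(x\wedge b_i^*)/\phi_i'(b_i^*)$; see \citet{JS1995}. Therefore every law satisfies
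\begin{equation}\label{eq:classical}
0\le v_2\le v_1,\qquad v_i\le\chi_i(0)\,x\qquad(m=0).
\end{equation}

\section{Bounds on the Deviation Gain}\label{sec:gain}
\subsection{The Exact Order for the Stationary Equilibrium}
We first list the properties of the stationary equilibrium that we use.

\begin{assumption}\label{as:stat}
We have $\om<\infty$ and $W=\{x<b(m\wedge\om)\}$, where $b\in C^1[0,\om]$ is nonincreasing and $b(\om)>\om$. On $\{0\le m\le\om,\ m\le x\le b(m)\}$ there are $C^1$ functions $v_1,v_2$ such that, with $V=\rho_1v_1+\rho_2v_2$,\\
(a) $\A v_i=\delta_iv_i$, $\ \partial_xv_i(b(m),m)=c(m)$, $\ \partial_mv_i|_{x=m}=0$ and $v_i(0,0)=0$;\\
(b) $V_{xx}(b(m),m)=0$, and $V_x(x,m)>c(m)$ for $m\le x<b(m)$.
\end{assumption}

Everything then depends on $m$ only through $m\wedge\om$, so we may take $m\le\om$. As the barrier stays away from the diagonal $\{x=m\}$, the control $\hat D$ is obtained by alternating free motion with reflection at a fixed level. Extend $v_i$ with slope $c(m)$ above the barrier. By It\^o's formula, these functions are the payoffs $v_i$ of Section \ref{sec:model}.

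The equilibrium in Propositions 4 and 5 of DGLL satisfies Assumption \ref{as:stat}. The inequality in (b) is strict because their proof shows that $V_x$ is nonincreasing in $x$, while $V_{xxx}(b(m)-,m)=2c(m)\bd/\sigma^2>0$. Proposition \ref{prop:ode} below gives a self-contained construction.

Put $a_i(m)=\partial_{xx}v_i(b(m)-,m)/c(m)$, so that $\rho_1a_1+\rho_2a_2=0$, and define
\begin{equation}\label{eq:nu}
\nu(m)=-\frac{\sigma^2\gamma\rho_1a_1(m)}{2\bd},\qquad K(m)=\sqrt{\frac2\pi}\;\frac{c(m)\,\bd\,\nu(m)^2}{5\sigma}.
\end{equation}
At $m=0$ we have $v_i=\phi_i/\phi_i'(b(0))$ below the barrier. Hence $b(0)=b_0$, $a_1(0)=-a_*$ and $K(0)=K_0$.

\begin{theorem}[Exact Order]\label{th:exact}
Under Assumption \ref{as:stat}, the following hold as $h\downarrow0$.\\
(a) $G_h(\s)\le(K(m)+o(1))h^{5/2}$, uniformly over all states.\\
(b) If $x\ge b(m)$ and $L$ reflects $X$ at the moving level $b(m)+\nu(m)(s-t)$, then
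\[
G_h(\s;L)=K(m)h^{5/2}+O(h^3).
\]
(c) If $x<b(m)$ or $\nu(m)=0$, then $G_h(\s)=O(e^{-k/h})$ for some $k=k(\s)>0$.
\end{theorem}

\begin{proof}
Take $t=y=0$. Write $\zeta=x-b(m)$, $\lambda=c(m)\bd/\sigma^2$ and $d_0=b(\om)-\om$. On the diagonal we have $\zeta\le-d_0$.

\textbf{Step 1.} We derive an identity for the gain. Let $R=f_\kappa+\A f$ and $U=f_x-\beta c$. The derivative $f_x$ is bounded and Lipschitz in $x$, and $f_m=0$ on the diagonal. The It\^o--Meyer formula and Eq.~\eqref{eq:G} give
\begin{equation}\label{eq:ito}
G_h(\s;L)=\E\Big[\int_0^{h\wedge\tau}R(X_s,M_s,s)\,\d s-\int_{[0,h)}U(X_s,M_s,s)\diamond\d L_s\Big].
\end{equation}
For $\zeta>0$ we have $(\A-\delta_i)v_i=-c(\frac{\sigma^2}2a_i+\delta_i\zeta)$. Moreover,
\[
\sum_i\rho_ie^{-\delta_i\kappa}a_i=\rho_1a_1(e^{-\delta_1\kappa}-e^{-\delta_2\kappa})=-\frac{2\bd}{\sigma^2}\,\nu\kappa\,(1+O(\kappa)).
\]
Therefore, for $\kappa\le1$,
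\begin{equation}\label{eq:R}
R=c\,|\beta'(\kappa)|\,\big(\nu\kappa(1+O(\kappa))-\zeta\big)\one_{\{\zeta>0\}}.
\end{equation}
The function $U$ vanishes for $\zeta\ge0$. For $\zeta\le0$ we have
\begin{equation}\label{eq:U}
U=\lambda(\zeta^2-2\nu\kappa\zeta)+O\big((|\zeta|+\kappa)^3\big),\qquad U\ge k\zeta^2-C\kappa|\zeta|.
\end{equation}
The first relation is Taylor's formula with $\partial_{xxx}v_i(b(m)-,m)=2c(\delta_i-\mu a_i)/\sigma^2$. For $\kappa=0$, the second follows from the first, Assumption \ref{as:stat}(b) and compactness. It extends to $\kappa>0$ because $|U_\kappa|\le C|\zeta|$. All constants are uniform in $m$.

\textbf{Step 2.} We prove (a). Fix $\epsilon\in(0,1)$. Let $\omega$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[1+\epsilon,\infty)$. Put $p(r)=(|\nu|r+\epsilon)^2\omega(r)$ and
\[
\Theta(\xi,s)=\int_0^\infty p(s+r)\frac{\sigma}{\sqrt{2\pi r}}\,e^{-\xi^2/(2\sigma^2r)}\,\d r,\qquad\xi\le0,\ 0\le s\le1 .
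\]
Then $\Theta_s+\frac{\sigma^2}2\Theta_{\xi\xi}=0$, and $\Theta_s$ and $\Theta_{\xi\xi}$ are bounded. The derivative $\Theta_\xi$ is the average of $p(s+\cdot)$ against a Brownian first-passage density. Hence it is bounded and nonnegative, and $\Theta_\xi(0-,s)=p(s)$. With $n=|\nu|\kappa+\epsilon h$, define for $0\le\kappa\le h$
\[
\Phi(x,m,\kappa)=\begin{cases}
\lambda h^{5/2}\,\Theta(\zeta/\sqrt h,\kappa/h)\,\omega_0(\zeta),&\zeta\le0,\\[2pt]
\lambda h^{5/2}\,\Theta(0,\kappa/h)+\frac\lambda3\big(n^3-((n-\zeta)^+)^3\big),&\zeta>0.
\end{cases}
\]
Here $\omega_0$ is smooth and nondecreasing, equal to $0$ below $-d_0/2$ and to $1$ above $-d_0/4$. We have $\Phi\ge0$ and $\Phi_x\ge0$, and both one-sided derivatives at $\zeta=0$ equal $\lambda n^2$. We claim that, for small $h$,
\begin{equation}\label{eq:super}
R+\Phi_\kappa+\A\Phi\le C_\epsilon h^2\quad(\zeta\ne0),\qquad U+\Phi_x\ge0 .
\end{equation}

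For $\zeta<0$, the first expression is $\mu\Phi_x=O(h^2)$ plus exponentially small cutoff terms. For $\zeta>0$, Eq.~\eqref{eq:R} and $|\beta'|\le\bd$ give $R\le c\bd(n-\zeta)^+-k\epsilon h$. There we also have $\frac{\sigma^2}2\Phi_{xx}=-c\bd(n-\zeta)^+$ and $\Phi_\kappa+\mu\Phi_x=O(h^{3/2})$, so the sum is negative.

For the second inequality, Eq.~\eqref{eq:U} shows that $U\ge0$ unless $-Ch\le\zeta\le0$. On that interval, $U\ge-\lambda\nu^2\kappa^2-Ch^3$ and $\Phi_x\ge\lambda n^2-C_\epsilon h^{5/2}$. As $n^2\ge\nu^2\kappa^2+\epsilon^2h^2$, Eq.~\eqref{eq:super} follows.

The function $\Phi$ vanishes near the diagonal, and $M$ moves only on the diagonal. Thus It\^o's formula for $\Phi$ has no $\d M$ term. Adding it to Eq.~\eqref{eq:ito} and using $\Phi\ge0$ and Eq.~\eqref{eq:super}, we obtain
\[
G_h(\s;L)\le\Phi(x,m,0)+C_\epsilon h^3\le\lambda\Theta(0,0)h^{5/2}+C_\epsilon h^3 .
\]
Since
\begin{equation}\label{eq:const}
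\int_0^1r^2\frac{\sigma}{\sqrt{2\pi r}}\,\d r=\frac\sigma5\sqrt{\frac2\pi},
\end{equation}
we have $\lambda\Theta(0,0)\le K(m)+C\epsilon$. This proves (a).

\textbf{Step 3.} We prove (b). The initial payment $x-b(m)$ is made where $U=0$. Afterwards $L_s-L_0=\max_{r\le s}(\sigma B_r+(\mu-\nu)r)$, which has mean $\sigma\sqrt{2s/\pi}+O(s)$. Integration by parts and Eq.~\eqref{eq:const} give
\begin{equation}\label{eq:target}
\E\int_{(0,h)}\lambda\nu^2s^2\,\d L_s=K(m)h^{5/2}+O(h^3).
\end{equation}
The probability that $X$ reaches $m$ before time $h$ is exponentially small. By the Cauchy--Schwarz inequality, we may therefore freeze $M=m$ and ignore bankruptcy in Eq.~\eqref{eq:ito}.

If $\nu\le0$, then $R=0$ along the path, and $-U=\lambda\nu^2s^2+O(h^3)$ at the payment level $\zeta=\nu s$. If $\nu>0$, then $U=0$ at that level. In this case apply It\^o's formula to $g=\lambda(\nu\kappa(\zeta^+)^2-(\zeta^+)^3/3)$. On $\{\zeta\le\nu\kappa\}$ we have $g=O(h^3)$ and $g_\kappa+\A g=R+O(h^2)$, and $g_x=\lambda\nu^2\kappa^2$ at $\zeta=\nu\kappa$. In both cases $G_h(\s;L)$ equals the left side of Eq.~\eqref{eq:target} up to $O(h^3)$.

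\textbf{Step 4.} We prove (c). Let $O_h$ be the oscillation of $Z$ on $[0,h]$. We claim that, for some $d>0$ and all small $h$, every $L$ has $R\le0\le U$ along its path on $\{O_h\le d\}$.

If $x<b(m)$, take $d=(b(m)-x)/2$. Since $b(M)\ge b(m)$, we have $\zeta\le-d$ throughout, and Eqs.~\eqref{eq:R} and \eqref{eq:U} apply. If $\nu(m)=0$, take $d=d_0/2$. While $M=m$ we have $a_1=a_2=0$, so $R\le0$ and $|U_\kappa|\le C\zeta^2$, whence $U\ge0$. After $X$ has reached $m$, we have $\zeta\le-d$. This proves the claim.

In general $R\le C$ and $-U\le C\one_{\{x<b_0\}}$, and at most $b_0+O_h$ is paid at levels below $b_0$. Hence $G_h(\s)\le C\,\E[1+O_h;\,O_h>d]=O(e^{-k/h})$.
\end{proof}

\begin{remark}
The $O(h)$-condition hides the gain in (b). Let $x\ge b(m)$ and $L_{h-}-L_0\le Ch$. If the initial payment crosses the barrier, Eq.~\eqref{eq:ito} shows a loss of order one. Otherwise $R\le Ch-k\zeta^+$ and $U\ge-Ch^2$ give $G_h(\s;L)\le-kh^{3/2}+Ch^2$. At these states, every such perturbation is therefore strictly unprofitable for small $h$.
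\end{remark}

\subsection{A Lower Bound for Barrier Laws}
We now ask whether a barrier that reacts to time and to past dividends can do better.

\begin{definition}\label{def:lip}
A \emph{Lipschitz barrier law} is a law with $W=\{x<b(m,y,t)\}$, where $b$ is continuous and $b(y,t):=b(0,y,t)\ge0$ satisfies
\[
|b(y,t)-b(y',t')|\le L_d|y-y'|+L_t|t-t'|\qquad\text{for some }L_d<1,\ L_t<\infty .
\]
\end{definition}

This covers Proposition 2(b) of DGLL and Assumption \ref{as:stat}. The law need not be an equilibrium, and no smoothness of its payoff is assumed.

\begin{theorem}[Lower Bound]\label{th:lower}
For every Lipschitz barrier law and every $K'<K_0$, there are a state $\s$ with $m=0$ and a control $L$, both independent of $h$, such that
\[
\liminf_{h\downarrow0}h^{-5/2}G_h(\s;L)\ge K' .
\]
In particular, no Lipschitz barrier law is a strong equilibrium.
\end{theorem}

In the rest of this subsection $m=0$, and we write $v_i(x,y,t)$. Set $b(u,s)=b(0,s)$ for $u<0$, and let $\Lambda(\cdot,s)$ be the inverse of the increasing map $u\mapsto u+b(u,s)$. Then $\Lambda$ is Lipschitz, and Skorokhod's lemma gives, up to bankruptcy,
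\begin{equation}\label{eq:signal}
\hat D_s=y\vee\max_{t\le r\le s}\Lambda(Z_r,r).
\end{equation}
Define
\[
\theta_u=\inf\{s\ge t:Z_s-u\ge b(u,s)\},\qquad T_u=\inf\{s\ge t:Z_s\le u\}.
\]
For $u>y$, the right side of Eq.~\eqref{eq:signal} is at least $u$ exactly when $\theta_u\le s$. Thus $\theta_u$ is the time at which the unit $u$ is due. The next lemma identifies the value of each unit.

\begin{lemma}\label{lem:unit}
Consider a Lipschitz barrier law.\\
(a) The functions $v_i(x,y,t)$ are continuous.\\
(b) Suppose that $b(y,t)>0$ for all $y>0$ and $t\ge0$. For $y>0$, the derivative $p_i(y,t)=\partial_xv_i(0,y,t)$ exists. Put
\begin{equation}\label{eq:w}
w_i(x,y,t)=\E\big[e^{-\delta_i(\theta_y-t)}\one_{\{\theta_y<T_y\}}+e^{-\delta_i(T_y-t)}p_i(y,T_y)\one_{\{T_y<\theta_y\}}\big].
\end{equation}
Then, for $x,y>0$,
\begin{align}
w_i(x,y,t)&=\lim_{\eta\downarrow0}\eta^{-1}\big(v_i(x,y,t)-v_i(x-\eta,y+\eta,t)\big),\label{eq:wder}\\
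v_i(x,y,t)&=\int_y^{x+y}w_i(x+y-u,u,t)\,\d u .\label{eq:wint}
\end{align}
\end{lemma}
\begin{proof}
See Subsection \ref{app:unit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We may assume that no $\s$ with $m=0$ and no $L$ satisfy $\liminf_{h\downarrow0}G_h(\s;L)/h>0$, since otherwise there is nothing to prove.

\textbf{Step 1.} We collect the first-order consequences. Paying a lump sum $\ell$ and then following the law is a deviation whose gain does not depend on $h$. Hence
\begin{equation}\label{eq:lump}
V(x,y,t)\ge\ell+V(x-\ell,y+\ell,t),\qquad0\le\ell\le x .
\end{equation}
In particular $V\ge x$. Let $\varphi(x)=b_2^*\phi_2(x)/\phi_2(b_2^*)$. We claim that $V\ge\varphi$ for $x\in[0,b_2^*]$. This holds at both endpoints. Suppose that it fails for some $y$. For small $\eta>0$, the function $V-\varphi+\eta e^{\delta_2t}$ then attains a negative minimum $-k$ over $[0,b_2^*]\times[0,\infty)$, at a point with $0<x<b_2^*$. The function $\Phi=\varphi-\eta e^{\delta_2t}-k$ touches $V$ from below there, and $(\partial_t+\A-\delta_2)\Phi=\delta_2k$. Since $f(\cdot,h)\ge e^{-\delta_2h}V\ge0$, paying nothing gains at least $\delta_2kh+o(h)$, a contradiction.

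By strict concavity, $\varphi(x)>x$ on $(0,b_2^*)$ and $\varphi'(0)>1$. It follows that $b(y,t)>0$ for $y>0$: otherwise the law would liquidate at $(x,y-x,t)$, giving $V=x$ for small $x$. Thus Lemma \ref{lem:unit}(b) applies. From now on $y>0$. Eqs.~\eqref{eq:classical}, \eqref{eq:w}, \eqref{eq:wder} and \eqref{eq:lump} yield
\begin{equation}\label{eq:wbounds}
0\le w_2\le w_1,\qquad\rho_1w_1+\rho_2w_2\ge1,\qquad w_1\ge1,\qquad p_1\ge\varphi'(0)>1 .
\end{equation}
Also $w_i=1$ for $x\ge b(y,t)$. By the strong Markov property, $e^{-\delta_is}w_i(Z_s-y,y,s)$ is a martingale up to $\theta_y\wedge T_y$.

We have $\chi_i\ge1$, $\chi_i(0)\ge p_i$ and $(\A-\delta_i)\chi_i=-\delta_i\one_{\{x>b_i^*\}}$. Dynkin's formula gives $w_i\le\chi_i$, with strict inequality if $b_i^*<x<b(y,t)$. As $w_1\ge1$, we conclude that $b(y,t)\le b_1^*$.

\textbf{Step 2.} We compare the law with its lowest level. For $Y>0$ let $\xi=\xi(Y)=\inf\{b(y,t):y\ge Y,\ t\ge0\}$. We claim that
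\begin{equation}\label{eq:slope}
w_1(x,y,t)-1\ge a_*(\xi-x)-C(\xi-x)^2,\qquad0\le x\le\xi,\ y\ge Y,
\end{equation}
where $C$ depends only on the model. We may assume $\xi>0$. For $x\le\xi$ the control $\hat D$ is continuous, and It\^o's formula gives
\begin{equation}\label{eq:phi}
\phi_i(x)=\E\int_t^\tau e^{-\delta_i(s-t)}\phi_i'(X_s)\,\d\hat D_s .
\end{equation}
All these payments occur at levels $X_s\in[\xi,b_1^*]$.

Suppose first that $\xi\le b_0$. Since $\phi_1'$ decreases on $[0,b_1^*]$, Eq.~\eqref{eq:phi} gives $v_1\ge\phi_1/\phi_1'(\xi)$, so $p_1\ge1/\phi_1'(\xi)$. Hence $w_1\ge\phi_1'/\phi_1'(\xi)$ at $x=0$ and at $x=\xi$, and by optional stopping also in between. Convexity of $\phi_1'$ and $-\alpha_1(\xi)\ge a_*$ give Eq.~\eqref{eq:slope}.

Suppose next that $\xi>b_0$. Since $\phi_2'$ increases on $[\xi,\infty)$, Eq.~\eqref{eq:phi} gives $p_2\le1/\phi_2'(\xi)$. Moreover $w_2\le\chi_2=1$ at $x=\xi$. Hence $w_2\le\phi_2'/\phi_2'(\xi)$ on $[0,\xi]$. Now Eq.~\eqref{eq:slope} follows from Taylor's formula, $\rho_1(w_1-1)\ge\rho_2(1-w_2)$ and $\rho_2\alpha_2(\xi)\ge\rho_2\alpha_2(b_0)=\rho_1a_*$.

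\textbf{Step 3.} We choose the initial state. Let $\xi_\infty=\lim_{Y\to\infty}\xi(Y)\le b_1^*$, and let $\eta>0$ be small. Choose $Y$ with $\xi(Y)>\xi_\infty-\eta$. Then choose $y_1\ge Y+1$ and $t_0$ with $b(y_1,t_0)<\xi_\infty+\eta$. Let $[y_2,y_1]$ be the largest interval in $[Y,y_1]$ that ends at $y_1$ and on which $b(\cdot,t_0)\le\xi_\infty+\eta$. Either $b(y_2,t_0)>b(y_1,t_0)$ or $y_2=Y$. In both cases the mean slope of $b(\cdot,t_0)$ on this interval is at most $2\eta$. So the interval contains a point $y_0$ at which $\partial_yb(y_0,t_0)$ exists and is at most $2\eta$.

Put $x_0=\xi(Y)-\sqrt\eta$ if $\xi_\infty>0$, and $x_0=0$ if $\xi_\infty=0$. Let $d=b(y_0,t_0)-x_0$. In the first case $\sqrt\eta\le d\le\sqrt\eta+2\eta$, and we use Eq.~\eqref{eq:slope}. In the second case $0<d\le\eta$, and we use $p_1\ge\varphi'(0)$. For small $\eta$, both cases give
\begin{equation}\label{eq:line}
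w_1(x_0,y,t)-1\ge(a_*-Cd)\,d,\qquad y\ge y_0,\ t\ge0 .
\end{equation}

\textbf{Step 4.} We carry this bound up to the barrier. Let $y\in I:=[y_0,y_0+d^2]$, $t\in[t_0,t_0+d^2]$ and $x_0\le x<b(y,t)$. Let $S$ be the first time at which $Z_s-y$ reaches $x_0$ or $b(y,s)$, capped at $t+d^{3/2}$. Let $\pi$ be the probability that $Z_S-y=x_0$.

The distance $r_s=b(y,s)-(Z_s-y)$ has volatility $\sigma$ and drift bounded by $\mu+L_t$. Up to $S$ it stays in $[0,d']$, where $d'=d+Cd^{3/2}$. For small $d$, the process $r_s(2d'-r_s)$ has drift at most $-\sigma^2/2$, so $\E[S-t]\le Cdr_t$. By Markov's inequality,
\[
r_t\le\E[r_S]+C\E[S-t]\le d'\pi+d'\,\p(S=t+d^{3/2})+Cdr_t\le d'\pi+C\sqrt d\,r_t .
\]
Optional stopping, $1\le w_1\le\chi_1(0)$ and Eq.~\eqref{eq:line} now give
\[
w_1(x,y,t)-1\ge(a_*-Cd)\,d\,\pi-C\E[S-t]\ge(a_*-C\sqrt d)\,r_t .
\]
Here $C$ does not depend on $\eta$. Fix $\epsilon\in(0,1/2)$ and put $a=(1-\epsilon)a_*$. Choose $\eta$ so small that $2\eta\le\epsilon$, $d<1/2$ and $a_*-C\sqrt d\ge a$. Shift time so that $t_0=0$. We have shown that
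\begin{equation}\label{eq:hopf}
w_1(x,u,s)-1\ge a\,(b(u,s)-x)^+,\qquad x\ge x_0,\ u\in I,\ 0\le s\le d^2 .
\end{equation}

\textbf{Step 5.} We construct the deviation. Start from $\s=(b(y_0,0),0,y_0,0)$. Put $\nu=\sigma^2\gamma\rho_1a/(2\bd)$, and let $L$ be generated by the barrier $b(y,s)+\nu s$. With $\zeta_s^u=Z_s-u-b(u,s)$, it pays the unit $u$ at time
\[
\vartheta_u=\inf\{s\ge0:\zeta_s^u\ge\nu s\}\ge\theta_u .
\]
Define
\[
F_s^u=\sum_i\rho_ie^{-\delta_is}w_i(Z_s-u,u,s),\qquad
\varsigma=h\wedge\inf\{s:|Z_s-Z_0|\ge(1-L_d)d^2/2\}.
\]
For small $h$ and up to time $\varsigma$, both $L$ and $\hat D$ stay in $I$, and $Z_s-u>x_0$ for all $u\in I$. In particular, there is no bankruptcy.

We have $F_s^u=\beta(s)$ when $\zeta_s^u\ge0$. On $\{\varsigma=h\}$, Eq.~\eqref{eq:wint} therefore turns the bracket in Eq.~\eqref{eq:G} into $\int_{y_0}^{Z_h}F^u_{\vartheta_u\wedge h}\,\d u$. The same holds for $\hat D$, whose gain is zero, with $\theta_u$ in place of $\vartheta_u$. Subtracting, and using that $\p(\varsigma<h)$ is exponentially small, we get
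\begin{equation}\label{eq:units}
G_h(\s;L)=\int_I\E\big[F^u_{\vartheta_u\wedge\varsigma}-F^u_{\theta_u\wedge\varsigma}\big]\,\d u+O(e^{-k/h}).
\end{equation}

Fix $u\in I$ and drop it from the notation. Put $j(s)=\rho_1a(e^{-\delta_1s}-e^{-\delta_2s})$, $\lambda=(1+\epsilon)\bd/\sigma^2$, and
\begin{gather*}
g(\zeta,s)=j(s)\zeta^+-\lambda(\zeta^+)^2,\qquad Q_s=F_s-g(\zeta_s,s),\\
\Pi_s=\beta(s)-j(s)\zeta_s+\lambda(\zeta_s^+)^2 .
\end{gather*}
By Eqs.~\eqref{eq:wbounds} and \eqref{eq:hopf}, for $s\le\varsigma$,
\[
F_s-\beta(s)\ge\rho_1(e^{-\delta_1s}-e^{-\delta_2s})(w_1-1)\ge j(s)\zeta_s^- .
\]
Hence $Q\ge\Pi$, with equality when $\zeta\ge0$. The drift of $\Pi$ is bounded. On $\{0<\zeta_s\le\nu s\}$ it is at least $\beta'(s)+\lambda\sigma^2-Ch\ge\epsilon\bd-Ch$, which is nonnegative for small $h$.

For $\ell>0$, cut $[\theta\wedge\varsigma,\vartheta\wedge\varsigma]$ at the successive times at which $\zeta$ reaches $-\ell$ and returns to $0$. On a piece starting from $-\ell$, the process $Q=F$ is a martingale. On a piece starting from $0$, the increment of $Q$ is at least that of $\Pi$. There are almost surely finitely many pieces, and $Q$ is bounded. Summing gives
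\[
\E[Q_{\vartheta\wedge\varsigma}-Q_{\theta\wedge\varsigma}]\ge-C\,\E\int_0^h\one_{\{-\ell\le\zeta_s\le0\}}\,\d s\longrightarrow0\qquad(\ell\downarrow0).
\]
Since $j(s)=2\bd\nu s/\sigma^2+O(s^2)$, for small $h$ we have $g\ge0$ on $\{\zeta\le\nu s\}$ and $g(\nu s,s)\ge(1-2\epsilon)\bd\nu^2s^2/\sigma^2$. Also $g=0$ at time $\theta\wedge\varsigma$. Thus
\[
\E[F_{\vartheta\wedge\varsigma}-F_{\theta\wedge\varsigma}]\ge(1-2\epsilon)\frac{\bd\nu^2}{\sigma^2}\,\E[\vartheta^2;\,\vartheta\le\varsigma].
\]
Inserting this into Eq.~\eqref{eq:units} yields
\[
G_h(\s;L)\ge(1-2\epsilon)\frac{\bd\nu^2}{\sigma^2}\,\E\int_0^\varsigma s^2\,\d L_s-O(e^{-k/h}).
\]

Finally, $L_s=\max_{r\le s}\Lambda(Z_r-\nu r,r)$. The function $\Lambda$ is Lipschitz, and $\Lambda(\cdot,0)$ has derivative $\Lambda'=(1+\partial_yb(y_0,0))^{-1}\ge(1+\epsilon)^{-1}$ at $Z_0$. Hence $h^{-1/2}(L_{hs}-y_0)$ converges in law in $C[0,1]$ to $\Lambda'\sigma\max_{r\le s}B_r$. The functional $l\mapsto\int_0^1s^2\,\d l_s=l_1-2\int_0^1sl_s\,\d s$ is continuous. Fatou's lemma and Eq.~\eqref{eq:const} give
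\[
\liminf_{h\downarrow0}h^{-5/2}G_h(\s;L)\ge\frac{(1-2\epsilon)(1-\epsilon)^2}{1+\epsilon}\,K_0 .
\]
The right side exceeds $K'$ if $\epsilon$ is small enough.
\end{proof}

\subsection{Laws without a Barrier Structure}
Call a law \emph{order-preserving} if, for $y\le y'\le z$, the controls generated from $(z-y,0,y,t)$ and $(z-y',0,y',t)$ satisfy $\hat D\le\hat D'$ up to the bankruptcy time of the second. This holds when the Skorokhod problem has a unique solution, because $\hat D\vee\hat D'$ solves it from the second state. Call a law \emph{thick} if every point of $P\cap\{m=0\}$ is a limit of points of $\{m=0\}\setminus\overline W$. Every continuous barrier gives a thick law, however rough it is in time.

\begin{theorem}\label{th:general}
For every thick, order-preserving law and every $h>0$, there is a state $\s$ with $m=0$ and $G_h(\s)>0$.
\end{theorem}
\begin{proof}
See Subsection \ref{app:general}.
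\end{proof}

\begin{remark}
In Theorem \ref{th:general}, unlike Theorem \ref{th:lower}, the state and the deviation may depend on $h$. Both theorems use only states with $m=0$. They therefore hold for all $q$ and $\om$, including $\om=\infty$, and also in the model without a running minimum.
\end{remark}

\section{A Specific Example}\label{sec:example}
We now study how the running minimum affects $\nu$ and $K$. Let $q>0$. We rewrite the differential-algebraic system of DGLL in coordinates that display the sign of $\nu$. For $m\le x\le b(m)$, set
\begin{equation}\label{eq:ansatz}
v_i(x,m)=e^{-qm}\,\frac{\phi_i(x-b(m)+\ell_i(m))}{\phi_i'(\ell_i(m))},\qquad b(0)=\ell_1(0)=\ell_2(0)=b_0 .
\end{equation}
Then $a_i=\alpha_i(\ell_i)$. Write $\psi_i=\phi_i/\phi_i'$, $z_i=m-b+\ell_i$, $n_i=1-\alpha_i(\ell_i)\psi_i(z_i)$ and $\pi_i=\rho_i\alpha_i'(\ell_i)/n_i$. Consider the system
\begin{equation}\label{eq:ode}
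n_i\ell_i'=b'+q\psi_i(z_i),\qquad b'=-q\,\frac{\pi_1\psi_1(z_1)+\pi_2\psi_2(z_2)}{\pi_1+\pi_2},
\end{equation}
which does not involve $\om$.

\begin{proposition}\label{prop:ode}
The solution of Eq.~\eqref{eq:ode} exists up to and including the first point $m^\dagger\in(0,b_0]$ at which $b(m)=m$ or $\ell_1(m)=b_1^*$. For every $\om<m^\dagger$, it defines a law satisfying Assumption \ref{as:stat}, with $\nu$ positive and strictly decreasing on $[0,\om]$. For such $\om$,
\[
\min_{\Xi}\ \liminf_{h\downarrow0}\ h^{-5/2}\sup_{\s}G_h(\s)=K_0,
\]
where the minimum is over all Lipschitz barrier laws and is attained by this law.
\end{proposition}

\begin{proof}
We have $\psi_i'=1-\alpha_i\psi_i$. This is positive, because the Wronskian of $\phi_i$ and $\phi_i'$ does not vanish. As $\alpha_1<\alpha_2$, the same equation gives $\psi_1>\psi_2$ on $(0,\infty)$. If $0\le z_i\le\ell_i$, then $n_i\ge\min\{1,\psi_i'(\ell_i)\}>0$, so Eq.~\eqref{eq:ode} is a smooth ODE near such points.

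Since $z_i'=1+\psi_i(z_i)(q+\alpha_i(\ell_i)\ell_i')$, we have $z_i>0$, and hence $b'<0$, for $m>0$ as long as $b\ge m$. Moreover, $\ell_1'$ and $-\ell_2'$ are positive multiples of
\[
\psi_1(z_1)-\psi_2(z_2)=[\psi_1(z_1)-\psi_1(z_2)]+[\psi_1(z_2)-\psi_2(z_2)].
\]
The first bracket is a continuous positive multiple of $\ell_1-\ell_2$, and the second is positive. Thus $\ell_1-\ell_2$ solves a linear equation with a positive source, and $\ell_1'>0>\ell_2'$ for $m>0$. Eq.~\eqref{eq:ode} also shows that $\sum_i\rho_i\alpha_i(\ell_i)$ has derivative zero, so this sum vanishes. Before $m^\dagger$ we therefore have
\[
b_2^*\le\ell_2\le b_0\le\ell_1\le b_1^*,\qquad m\le b\le b_0,\qquad0\le z_i\le\ell_i .
\]
This set is compact, which gives existence up to $m^\dagger\le b_0$.

The first equation in Eq.~\eqref{eq:ode} is exactly $\partial_mv_i|_{x=m}=0$. The rest of Assumption \ref{as:stat}(a) is clear from Eq.~\eqref{eq:ansatz}. The function $V_x(\cdot,m)$ is strictly convex, with value $c(m)$ and slope zero at $b(m)$, which gives Assumption \ref{as:stat}(b). As $a_1=\alpha_1(\ell_1)$ is negative and strictly increasing, $\nu$ is positive and strictly decreasing, and $K(m)\le K_0$. The last assertion follows from Theorems \ref{th:exact}(a) and \ref{th:lower}.
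\end{proof}

\begin{proposition}\label{prop:reverse}
Suppose that
\begin{equation}\label{eq:cond}
\delta_2/\phi_2'(b_0)<\delta_1/\phi_1'(b_0).
\end{equation}
For all sufficiently large $q$, the solution of Eq.~\eqref{eq:ode} satisfies Assumption \ref{as:stat} for $\om=m^\dagger$ and for all slightly larger $\om$, and the following hold.\\
(a) If $\om=m^\dagger$, then $G_h(\s)$ is exponentially small in $1/h$ at every state with $m\ge\om$.\\
(b) If $\om$ is slightly larger than $m^\dagger$, then $\nu>0$ on $[0,m^\dagger)$ and $\nu<0$ on $(m^\dagger,\om]$.
\end{proposition}

\begin{proof}
It suffices to show that $b(m^\dagger)>m^\dagger$. Indeed, in that case $\ell_1(m^\dagger)=b_1^*$, and the solution continues beyond $m^\dagger$ with $\ell_1'>0$. Assumption \ref{as:stat} is verified as before, $\nu$ changes sign at $m^\dagger$, and Theorem \ref{th:exact}(c) gives (a).

Suppose that $b(m^\dagger)=m^\dagger$ along a sequence $q\to\infty$. Put $g_i(m)=v_i(m,m)$. At $m^\dagger$, the equation $\A v_i=\delta_iv_i$ gives $\delta_ig_i=e^{-qm^\dagger}(\mu+\frac{\sigma^2}2a_i)$. Since $a_1\le0\le a_2$,
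\begin{equation}\label{eq:corner}
\delta_1g_1(m^\dagger)\le\delta_2g_2(m^\dagger).
\end{equation}
The compact set in the previous proof does not depend on $q$. On $[0,m^\dagger]$ we thus have $0\le z_2\le z_1$ and $|b'|+|\ell_1'|+|\ell_2'|\le Cqz_1$, with $C$ independent of $q$. Hence $z_1'\le1+Cqz_1$ and $z_1\le me^{Cqm}$. For $m=s/q$ with $s$ bounded, it follows that $z_i\to0$ and $b,\ell_i\to b_0$. In particular $qm^\dagger\to\infty$. As $g_i'(m)=\partial_xv_i(m,m)$, dominated convergence gives
\[
q\,g_i(m^\dagger)=\int_0^{qm^\dagger}e^{-s}\,\frac{\phi_i'(z_i(s/q))}{\phi_i'(\ell_i(s/q))}\,\d s\longrightarrow\frac1{\phi_i'(b_0)} .
\]
Together with Eq.~\eqref{eq:corner}, this contradicts Eq.~\eqref{eq:cond}.
\end{proof}

For example, take $\mu=\sigma^2=2$, $\delta_1=3$ and $\delta_2=99$. Then
\[
\phi_1'(x)=\tfrac14(e^x+3e^{-3x}),\qquad\phi_2'(x)=\tfrac1{20}(9e^{9x}+11e^{-11x}),
\]
and $b_2^*<\frac12<b_1^*=\frac12\ln3$. Choose $\rho_1$ so that $b_0=\frac12$. Since $\phi_2'(\frac12)>40$ and $\phi_1'(\frac12)<1$, Eq.~\eqref{eq:cond} holds.

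Economically, $\nu>0$ is the familiar effect of present bias: a manager who can bind her successors for a short time makes them retain more. In Proposition \ref{prop:reverse}(b), the manager of a firm with a good record makes them pay earlier instead. One interpretation is that a payout makes a fall of the running minimum more likely, which raises the future reward $c(M)$, and patient preferences value this delayed benefit more.

\section{Conclusion}\label{sec:concl}
For the stationary equilibrium of DGLL, the bound $o(h)$ improves to the exact worst-case order $h^{5/2}$. No Lipschitz barrier law improves the exponent or the constant $K_0$, so unrestricted perturbations rule out strong equilibria in this class. The running minimum determines the direction of the best deviation, and at a particular level it can cancel the gain to all polynomial orders.

Two questions remain open. We do not know whether the order $h^{5/2}$ is a lower bound for all the laws in Theorem \ref{th:general}. Also, Theorem \ref{th:exact} does not cover barriers that reach the diagonal before the reward saturates.

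\section{Some Auxiliary Proofs}\label{sec:aux}
\subsection{Proof of Lemma \ref{lem:unit}}\label{app:unit}
(a) Continue $\hat D$ beyond bankruptcy by Eq.~\eqref{eq:signal}. Shift time so that all initial states are driven by the same Brownian motion. The path of $X$ then depends continuously on the initial state, locally uniformly in time. Since $\hat D$ is nondecreasing, $X$ almost surely takes negative values immediately after $\tau$. Hence $\tau$ converges almost surely along any convergent sequence of initial states. Eq.~\eqref{eq:parts} and dominated convergence give continuity.

(b) Fix $y>0$. The continuous function $v_i(\cdot,y,\cdot)$ has the discounted mean-value property in $\{0<x<b(y,t)\}$. It therefore solves $(\partial_t+\A-\delta_i)v_i=0$ there, and it vanishes at $x=0$. Multiplication by $\exp(\mu x/\sigma^2-(\delta_i+\mu^2/(2\sigma^2))t)$ turns this into the backward heat equation. By odd reflection, $\partial_xv_i(\cdot,y,\cdot)$ is continuous up to $x=0$.

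Let $0<\eta<x$, and put $\theta'=\theta_{y+\eta}$ and $T'=T_{y+\eta}$. The control generated from $(x-\eta,y+\eta,t)$ is $\hat D\vee(y+\eta)$. If $\theta'<T'$, the two firms coincide from $\theta'$ on. If $T'<\theta'$, the second goes bankrupt at $T'$ without having paid anything, while the first has wealth $X_{T'}=y+\eta-\hat D_{T'}\le\eta$. Since $b>0$, the two times cannot be equal and finite. Hence
\begin{align*}
&v_i(x,y,t)-v_i(x-\eta,y+\eta,t)\\
&\quad=\E\Big[\int_y^{y+\eta}e^{-\delta_i(\theta_u-t)}\one_{\{\theta_u\le T'\}}\,\d u+e^{-\delta_i(T'-t)}v_i(X_{T'},\hat D_{T'},T')\one_{\{T'<\theta'\}}\Big].
\end{align*}
By Eq.~\eqref{eq:classical}, the bracket lies between $0$ and $(1+\chi_i(0))\eta$.

Let $\eta\downarrow0$. Then $T'\uparrow T_y$. Also $\theta'\downarrow\theta_y$ almost surely, because $Z_s-b(y,s)$ is a Brownian motion plus a Lipschitz function and so exceeds $y$ immediately after $\theta_y$. The bracket divided by $\eta$ thus tends to $e^{-\delta_i(\theta_y-t)}$ on $\{\theta_y<T_y\}$. On $\{T_y<\theta_y\}$ we have $\hat D_{T'}=y$, and the limit is $e^{-\delta_i(T_y-t)}p_i(y,T_y)$. If both times are infinite, the limit is zero. Dominated convergence gives Eq.~\eqref{eq:wder}.

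The function $u\mapsto v_i(x+y-u,u,t)$ is therefore Lipschitz, has right derivative $-w_i(x+y-u,u,t)$, and vanishes at $u=x+y$. This gives Eq.~\eqref{eq:wint}.\qed

\subsection{Proof of Theorem \ref{th:general}}\label{app:general}
Suppose that $G_h=0$ at all states with $m=0$. Constants may depend on $h$, but not on the parameter $\epsilon$ introduced below. Write
\[
N_i(z,y,t)=v_i(z-y,0,y,t)-(z-y),\qquad N=\rho_1N_1+\rho_2N_2 .
\]

\textbf{Step 1.} We bound $N$ from below. Eq.~\eqref{eq:lump} holds for the same reason as before. So $N$ is nonincreasing in $y$, and $N\ge0$. Since $N_2\le N_1\le\mu/\delta_1$ by Eq.~\eqref{eq:parts}, both $N_i$ are bounded.

Consider the deviation that pays everything at time $t+S$ and nothing before, where $S$ is the time needed to leave $(0,\mu/(2\delta_2))$, capped at $h/2$. Its payoff is at least $\E[e^{-\delta_2S}X_{t+S}]\ge x+k\E[S]$, and $\E[S]\ge kx$ for small $x$. With the monotonicity of $N$, this gives
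\begin{equation}\label{eq:N}
N_1\ge N\ge k(x\wedge1),\qquad x=z-y .
\end{equation}

\textbf{Step 2.} We show that a lump sum is also unprofitable at the rate $\delta_1$. Let $y\le y'\le z$. Let $\hat D\le\hat D'$ be the corresponding controls, and let $\tau'$ be the bankruptcy time of the second. Put
\begin{gather*}
\Gamma_i(s)=N_i(Z_s,\hat D_s,s)-N_i(Z_s,\hat D_s',s),\\
\Gamma=\rho_1\Gamma_1+\rho_2\Gamma_2\ge0,\qquad\Psi=\Gamma_1/\delta_1-\Gamma_2/\delta_2 .
\end{gather*}
By Eq.~\eqref{eq:parts} and the restarting property, $\Gamma_i(t)=N_i(z,y,t)-N_i(z,y',t)$, and
\[
\Gamma_i(s)-\delta_i\int_t^s\big(\Gamma_i(r)+\hat D'_r-\hat D_r\big)\,\d r
\]
is a martingale up to $\tau'$. The gap $\hat D'-\hat D$ cancels in $\Psi$, whose drift is
\[
\Gamma_1-\Gamma_2=\delta_0\Psi-(\gamma/\bd)\,\Gamma\le\delta_0\Psi,\qquad\delta_0=\delta_1\delta_2/\bd .
\]
So $e^{-\delta_0s}\Psi(s)$ is a bounded supermartingale up to $\tau'$. Let $X=Z-\hat D$. By $N_2\le N_1$ and Eq.~\eqref{eq:N}, we have $\Psi(\tau')\ge k(X_{\tau'}\wedge1)$ on $\{\tau'<\infty\}$. As $\bd\,\Gamma_1/\delta_1=\Gamma+\rho_2\delta_2\Psi$, we obtain
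\begin{equation}\label{eq:pair}
N_1(z,y,t)-N_1(z,y',t)\ge k\,\E\big[e^{-\delta_0(\tau'-t)}(X_{\tau'}\wedge1);\,\tau'<\infty\big]\ge0 .
\end{equation}

\textbf{Step 3.} We locate the lowest payments. Let $\xi(t)$ be the infimum of $x$ over the points of $P\cap\{m=0\}$ with time coordinate at least $t$. If $\xi(t)\ge a\ge b_1^*$, It\^o's formula for $\phi_1$ gives $\phi_1(x)\ge\phi_1'(a)v_1\ge\phi_1'(a)x$. Letting $x\downarrow0$ yields $\phi_1'(a)\le1$. Thus $\xi(t)$ increases to a finite limit $\xi_\infty$.

Let $\epsilon>0$ be small. Choose $t_*$ such that $\xi:=\xi(t_*)>\xi_\infty-\epsilon$. Suppose that $t\ge t_*$, $z-y\le\xi-\epsilon$ and $y'-y\le1$ in Eq.~\eqref{eq:pair}. The first firm pays nothing before its wealth reaches $\xi$. If $Z-y$ reaches $0$ before $\xi$, then $\tau'$ occurs by that time and $X_{\tau'}\ge y'-y$. The $\delta_0$-discounted probability of this event is
\[
e^{-\mu(z-y)/\sigma^2}\,\frac{\sinh(r(\xi-z+y))}{\sinh(r\xi)}\ge k\epsilon,\qquad r=\sigma^{-2}\sqrt{\mu^2+2\delta_0\sigma^2}.
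\]
For such states we conclude that
\begin{equation}\label{eq:pairhopf}
N_1(z,y,t)-N_1(z,y',t)\ge k\epsilon\,(y'-y).
\end{equation}

\textbf{Step 4.} We postpone the lowest payments. By thickness, there is a point $(x_1,0,y,t_1)\notin\overline W$ with $t_1\ge t_*+h$ and $0<x_1<\xi+\epsilon$. If $\xi=0$, let $\s$ be this point. If $\xi>0$, let $\s=(\xi/2,0,y,t_1-h/2)$. Let $t$ be the time coordinate of $\s$, and let $\hat D$ and $\tau$ correspond to $\s$. Put
\[
S=t_1\wedge\inf\{s\ge t:Z_s-y\ge\xi+\epsilon\},\qquad T=(t_1+\epsilon^2)\wedge\tau .
\]
Let $H_s$ be the amount paid by $\hat D$ during $[t\vee(t_1-\epsilon^2),\,s\wedge S]$. Then $H:=H_T$ is known at time $S$, and $H\le\epsilon$.

We have $\E[H]>0$. If $\xi=0$, the law must pay at once. If $\xi>0$, then with positive probability $Z-y$ stays in $(0,\xi)$ until $t_1-\epsilon^2$, stays in $(0,\xi+\epsilon)$ until $t_1$, and satisfies $(Z_{t_1}-y,0,y,t_1)\notin\overline W$. On this event $H>0$.

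Let $L_s=\hat D_s-H_s$ up to time $T<t+h$, and let $L$ follow the law from then on. Put $\Gamma_i=N_i(Z_T,\hat D_T-H,T)-N_i(Z_T,\hat D_T,T)$ and $\Gamma=\rho_1\Gamma_1+\rho_2\Gamma_2$. Both $\Gamma$ and $\Gamma_1$ are nonnegative. Each withheld payment was due at most $2\epsilon^2$ before $T$, so
\begin{align*}
G_h(\s;L)&=\E\Big[\sum_i\rho_ie^{-\delta_i(T-t)}(H+\Gamma_i)-\int_{[t,T]}\beta(s-t)\,\d H_s\Big]\\
&\ge\E\Big[e^{-\delta_2h}\Gamma+\rho_1\big(e^{-\delta_1(T-t)}-e^{-\delta_2(T-t)}\big)\Gamma_1\Big]-2\bd\epsilon^2\E[H].
\end{align*}

On $\{H>0\}$ we have $S\ge t_1-\epsilon^2$. Given the information at time $S$, the event $\{Z_{t_1+\epsilon^2}-Z_S\le-2\epsilon\}$ then has probability at least $k$. On this event there are two cases. If $T=\tau$, Eq.~\eqref{eq:N} gives $\Gamma\ge kH$. Otherwise $0<Z_T-(\hat D_T-H)\le\xi-\epsilon$. Then $\xi>0$, so $T-t\ge h/2$, and Eq.~\eqref{eq:pairhopf} gives $\Gamma_1\ge k\epsilon H$. Therefore
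\[
G_h(\s;L)\ge(k\epsilon-2\bd\epsilon^2)\,\E[H].
\]
This is positive for small $\epsilon$, which contradicts $G_h(\s)=0$.\qed

\end{document}
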